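# A Spontaneous Seesaw in Residual-Sampled Block Kaczmarz (RGDBEK) for Systems with One Dominant Singular Value

Claude

*Autonomous unpublished manuscript*

## Abstract

The Randomized Greedy Double Block Extended Kaczmarz (RGDBEK) algorithm samples its blocks from squared residuals in order to suppress the seesaw effect. This paper asks whether such sampling can itself create a seesaw. For indices drawn independently, we show that it can, starting from data with no two-block structure.

First, let the Gram matrix be $W+\beta uu^\top$, of fixed size, where $u$ has no zero entry. For almost every $W$ and initial residual, and any number of draws from two up to one less than the dimension, the indices split into two groups that are visited alternately as $\beta\to\infty$. From then on, a whole block makes the progress of a single row.

Second, let $A$ be an $m\times n$ matrix with independent, identically distributed subgaussian entries having a density and a nonzero mean, where $m\to\infty$ and $m/n\to0$. For a small fixed sampling fraction and a class of right-hand sides that includes uniform random vectors, RGDBEK needs order $m$ iterations to reach a small fixed accuracy. Uniformly sampled blocks need a number independent of $m$. In both settings we find the limiting error curve.

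## 1 Introduction

Row-action methods solve a linear system
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m, \tag{1}$$
by enforcing a few equations at a time. The *Kaczmarz algorithm* [2] enforces one equation per step, and Strohmer and Vershynin [3] proved an explicit linear rate for its randomized form. Needell and Tropp [4] analyzed random blocks. Zouzias and Freris [5] added a column step for inconsistent systems.

Blocks are attractive because they can remove large singular values from the convergence rate. Tu et al. [6] showed that, on the matrix $I+\beta\mathbf 1\mathbf 1^\top$, fresh uniform blocks are arbitrarily faster than a fixed partition. Dereziński and Rebrova [7] and Dereziński and Yang [8] obtained rates governed by the tail of the spectrum for sketches chosen independently of the residual.

A separate line of work lets the residual guide the selection. Bai and Wu [9], Gower et al. [10] and Steinerberger [11] proved guarantees for such rules, and Coleman [12] recently sharpened them for residual-weighted Jacobi iterations. Panchal and Behera [1] proposed *RGDBEK*, which samples whole blocks with probabilities proportional to normalized squared residuals. Their aim is to avoid the *seesaw effect*, in which successive blocks undo each other's work.

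These guarantees bound the error from above. They do not say which blocks are chosen in the long run. It is therefore natural to ask whether residual sampling behaves like fresh random blocks or like a fixed partition.

The closest precedent we know is the theorem of Akaike [13], extended by Forsythe [14], that steepest descent settles into a two-step zigzag. We borrow their idea of following a probability measure through its moments. We are not aware of an analogous theorem for a block selection rule. The contributions are as follows.

1. In fixed dimension, with one sufficiently dominant singular value and generic data, residual sampling builds its own fixed partition (Theorem 2.5). It thereby turns the fast method of [6] into the slow one.
2. On very fat random matrices with nonzero mean, the same happens within a number of steps that does not grow with the dimension (Theorem 3.4). This needs a small sampling fraction and a symmetric right-hand side distribution with nonzero mean. The seesaw forms at the two Gauss quadrature nodes of the residual distribution.
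3. Under the respective assumptions, we obtain the limiting error curves. Uniform sampling is faster by a factor of the order of the squared condition number.

Section 2 describes the algorithm and treats fixed dimension. Section 3 treats random matrices, Section 4 gives applications, and Section 5 concludes.

## 2 Algorithm and Formation of the Seesaw

The source [1] does not specify whether indices are drawn with replacement. Throughout, the draws are independent and repetitions are discarded. A step whose weights all vanish is skipped.

**Algorithm 1 (RGDBEK [1]).** Set $x_0=0$ and $z_0=b$. For $k=0,1,\dots$:

1. Draw $\lceil\eta n\rceil$ columns with weights $|A_{(j)}^\top z_k|^2/\|A_{(j)}\|^2$, forming $\mathcal U$. Set $z_{k+1}=z_k-A_{\mathcal U}A_{\mathcal U}^\dagger z_k$.
2. Put $r=b-z_{k+1}-Ax_k$. Draw $\lceil\eta m\rceil$ rows with weights $r_i^2/\|A^{(i)}\|^2$, forming $\mathcal J$. Set $x_{k+1}=x_k+(A^{\mathcal J})^\dagger r_{\mathcal J}$.

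Both steps are instances of one recursion. Given a positive definite $K$, draw $s$ indices with weights $r_i^2/K_{ii}$, call their set $S$, and put
$$r'=r-K_{\cdot S}K_{SS}^{-1}r_S,\qquad \mathcal E(r)=r^\top K^{-1}r. \tag{2}$$

- If $A$ has full column rank, step 1 is (2) with $K=A^\top A$ and $r=A^\top z$. Here $\mathcal E=\|z-(I-AA^\dagger)b\|^2$.
- If $A$ has full row rank and $z=0$, step 2 is (2) with $K=AA^\top$. Here $\mathcal E=\|x-A^\dagger b\|^2$.

When discussing (2), we write $m$ for the order of $K$.

Let $K=W+\beta uu^\top$, where $W$ is positive definite and $u$ has no zero entry. The recursion is invariant under $(K,r)\mapsto(DKD,Dr)$ for invertible diagonal $D$, so we take $u=\mathbf 1$. Put $\varepsilon=1/\beta$. Let $\alpha=K_{SS}^{-1}r_S$, extended by zero, and let $\gamma=\beta\mathbf 1^\top\alpha$. Then
$$\gamma=\frac{\mathbf 1^\top W_{SS}^{-1}r_S}{\mathbf 1^\top W_{SS}^{-1}\mathbf 1+\varepsilon},\qquad \alpha_S=W_{SS}^{-1}(r_S-\gamma\mathbf 1),\qquad r'=r-\gamma\mathbf 1-W\alpha, \tag{3}$$
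and
$$\mathcal E(r)=\min_c\big\{\|r-c\mathbf 1\|_{W^{-1}}^2+\varepsilon c^2\big\},\qquad \mathcal E(r)-\mathcal E(r')=\alpha^\top W\alpha+\varepsilon\gamma^2. \tag{4}$$
The weights are proportional to $r_i^2/(1+\varepsilon W_{ii})$, and $r'$ vanishes on $S$. These formulas also make sense at $\varepsilon=0$, where they define the *limit chain*.

**Remark 2.1.** The seesaw is visible in (3). If $\varepsilon=0$ and $r=a\mathbf 1_B$, then $S\subset B$ and $r'=-a\mathbf 1_{B^c}$. The blocks are random, yet they alternate between $B$ and $B^c$ and make no progress. The issue is whether unstructured data are driven to such a state.

We first establish three lemmas. The first is the computation of [6], adapted to general $W$.

**Lemma 2.2 (Uniform sampling lemma).** *Suppose $\lambda I\preceq W\preceq\Lambda I$ and the draws are uniform. Then, for every $\beta>0$,*
$$\mathbb E\,\mathcal E(r')\le\Big(1-\frac\lambda\Lambda\cdot\frac{\mathbb E|S|-1}{m-1}\Big)\mathcal E(r).$$

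*Proof.* Let $\bar r$ and $\bar r_S$ be the means of $r$ over all indices and over $S$. Comparing $W$ with multiples of $I$ gives
$$\mathcal E(r)\le\frac{\sum_i(r_i-\bar r)^2}{\lambda}+\frac{\bar r^2}{\beta+\lambda/m},\qquad r_S^\top K_{SS}^{-1}r_S\ge\frac{\sum_{i\in S}(r_i-\bar r_S)^2}{\Lambda}+\frac{\bar r_S^2}{\beta+\Lambda/|S|}.$$
Condition on $|S|=j$. The sum over $S$ has expectation $\frac{j-1}{m-1}\sum_i(r_i-\bar r)^2$, and $\mathbb E\bar r_S^2\ge\bar r^2$. Finally, $(\beta+\lambda/m)/(\beta+\Lambda/j)\ge\lambda j/(\Lambda m)$. ∎

For a nonempty proper subset $B$ of the indices, define
$$\mathcal D(r)=\min_{a,c}\|r-a\mathbf 1_B-c\mathbf 1\|_{W^{-1}}^2,\qquad \delta(r)=\frac{\mathcal D(r)}{\mathcal E(r)},\qquad \ell_B=\min_c\|\mathbf 1_B-c\mathbf 1\|^2_{W^{-1}}.$$
These quantities are the same for $B$ and $B^c$. Write $\delta_k=\delta(r_k)$.

If $\varepsilon=0$ and $S$ lies in $B$ or in $B^c$, then $\alpha$ is orthogonal to $\mathbf 1$ and $\mathbf 1_B$, and $\alpha^\top r=\alpha^\top W\alpha$. Expanding the square gives
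$$\mathcal D(r)-\mathcal D(r')=\alpha^\top W\alpha=\mathcal E(r)-\mathcal E(r'). \tag{5}$$
At $\varepsilon=0$, both $\alpha^\top W\alpha$ and $\|\alpha\|^2$ are comparable to $\operatorname{osc}_S(r)^2$, where $\operatorname{osc}_S(r)=\max_Sr-\min_Sr$. In this section, constants depend only on $W$ and $s$.

**Lemma 2.3 (Trapping lemma).** *Let $s\ge2$, and let $r_0\ne0$ vanish at some index outside $B$. Let $\varepsilon\ge0$ be small and $T\le\infty$, with $\infty\cdot0=0$. There is an event $\Omega$ with*
$$\mathbb P(\Omega^c)+\mathbb E\Big[\mathbf 1_\Omega\sum_{k<T}\delta_k\Big]\le C(\delta_0+T\varepsilon^2)$$
*on which, for all $k<T$, the block $S_k$ lies in $B$ for even $k$ and in $B^c$ for odd $k$, and*
$$\log\frac{\mathcal E(r_{k+1})}{\mathcal E(r_k)}=-\frac{\varepsilon}{\ell_B}+O(\delta_k+\varepsilon^2). \tag{6}$$

*Proof.* Consider a state $r$ with a zero outside $B$ and with $\delta(r)\le2\delta_*$, where $\delta_*$ is a small constant. The zero entry forces $r=a\mathbf 1_B+O(\sqrt{\mathcal D})$ for some $a$. Hence $\mathcal E=a^2\ell_B(1+O(\sqrt\delta+\varepsilon))$.

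Call the step *clean* if $S\subset B$. It fails to be clean with probability at most $C\delta$. For any given pair of indices in $B$, it is clean and contains that pair with probability at least $c$.

In a clean step, (3) gives $\gamma=a(1+O(\sqrt\delta+\varepsilon))$ and $\|\alpha\|\le C|a|(\sqrt\delta+\varepsilon)$. Together with (4), this proves (6). The new state vanishes on $S$, so the roles of $B$ and $B^c$ are exchanged. The update differs from its version at $\varepsilon=0$ by $O(\varepsilon|a|)$, so (5) yields
$$\sqrt{\mathcal D(r')}\le\sqrt{\mathcal D(r)-c\operatorname{osc}_S(r)^2}+C\varepsilon\sqrt{\mathcal E(r)}. \tag{7}$$

Now consider two steps, and fix a small constant $\theta>0$.

- If $\operatorname{osc}_B(r)\ge\theta\sqrt{\mathcal D}$, then with probability at least $c$ the first block is clean and contains the extreme pair of $B$.
- Otherwise $\operatorname{osc}_{B^c}(r)\ge c\sqrt{\mathcal D}$. A clean first step changes $r$, modulo constants, by at most $C\theta\sqrt{\mathcal D}+C\varepsilon\sqrt{\mathcal E}$. With probability at least $c$, the second block is clean and contains the extreme pair of $B^c$.

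In either case, (6) and (7) give
$$\mathbb E[\delta(r'');\ \text{both steps clean}]\le(1-c)\delta(r)+C\varepsilon^2$$
when $\delta(r)\le\delta_*$ and $\varepsilon$ is small. A single clean step gives $\delta(r')\le\frac32\delta(r)+C\varepsilon^2$.

Let $\Omega_k$ be the event that every step $j<k$ is clean and has $\delta_j\le\delta_*$. Summing the two-step inequality gives $\sum_{k<T}\mathbb E[\delta_k\mathbf 1_{\Omega_k}]\le C(\delta_0+T\varepsilon^2)$. Also $\mathbb P(\Omega_k\setminus\Omega_{k+1})\le C\,\mathbb E[\delta_k\mathbf 1_{\Omega_k}]$. Take $\Omega=\Omega_T$. ∎

**Lemma 2.4 (Steering lemma).** *Let $s\ge2$ and $\varepsilon=0$. For each $\zeta>0$ there are $T<\infty$ and $p>0$ with the following property. From every nonzero $r$ that has a zero entry, with probability at least $p$, the chain reaches within $T$ steps a state with $\delta<\zeta$ for some $B$.*

*Proof.* For $B=\{i\}$, the quantity $\mathcal E-\mathcal D$ is the squared length of the projection of $r$ on the $i$th coordinate vector in $\mathbb R^m/\mathbb R\mathbf 1$. Since $r$ is not constant, it is positive for some $i$. Fix this $i$, and call a block *allowed* if it equals $\{i\}$ or avoids $i$. By (5), allowed blocks conserve $\mathcal E-\mathcal D$.

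Let $\mathcal R$ be the closure of the set of states reachable from $r$ by allowed blocks of positive probability. Each state in $\mathcal R$ has a zero entry and energy between two positive constants. So $\mathcal R$ is compact and avoids $0$.

A block of at most $s$ indices has positive probability exactly when the state has no zero on it. This is an open condition, so $\mathcal R$ is invariant under allowed blocks of positive probability.

Let $r^*$ minimize $\mathcal E$ on $\mathcal R$, and suppose it takes three distinct values. Choose $j,l\ne i$ with $r_j^*\ne r_l^*$, and choose $h$ with $r_h^*\notin\{r_j^*,r_l^*\}$. If $r_h^*\ne0$, apply the block $\{h\}$, which subtracts $r_h^*\mathbf 1$ and preserves $\mathcal E$. Entries $j$ and $l$ are now nonzero and distinct, so the block $\{j,l\}$ lowers $\mathcal E$. This is a contradiction.

Thus $r^*$ takes two values, and $\delta(r^*)=0$ for some $B$. Some finite path of positive probability therefore leads from $r$ to a state with $\delta<\zeta$. The same path works on a neighborhood of $r$, with probability bounded below. Homogeneity and compactness of the unit sphere give uniform $T$ and $p$. ∎

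We now state the main theorem for fixed dimension.

**Theorem 2.5 (Formation of the seesaw).** *Let $2\le s<m$ and $K=W+\beta\mathbf 1\mathbf 1^\top$. For Lebesgue almost every pair $(W,r_0)$ with $W$ positive definite, the following hold.*

*a) In the limit chain, almost surely there is a nonempty proper subset $B$ such that the blocks eventually alternate between subsets of $B$ and subsets of $B^c$. The energy tends to a limit $\mathcal E_\infty>0$.*

*b) For every $\tau>0$, as $\beta\to\infty$,*
$$\mathcal E(r_{\lfloor\tau\beta\rfloor})\ \longrightarrow\ \mathcal E_\infty\,e^{-\tau/\ell_B}\quad\text{in distribution}.$$
*The probability that the blocks alternate across a fixed partition for all $k_0\le k<\tau\beta$ tends to one as first $\beta\to\infty$ and then $k_0\to\infty$.*

*Proof.* We first exclude finite termination of the limit chain. For a fixed finite sequence of proper blocks, the final energy is a rational function of $(W,r_0)$.

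This function is not identically zero. Take a unit vector $v\perp\mathbf 1$ without zero entries, and set $W=I-(1-\theta)vv^\top$ and $r_0=\theta v$. Then $\mathcal E(r_0)=\theta$. Every proper block has $W_{SS}\succeq(\min_iv_i^2)I$. As $\theta\to0$, each of the finitely many residuals is therefore $O(\theta)$, and each energy decrease is $O(\theta^2)$.

There are countably many block sequences. So for almost every $(W,r_0)$, none of them gives zero energy. Fix such a pair.

By Lemma 2.4, for every $\zeta>0$ the limit chain almost surely reaches a state with $\delta<\zeta$ for some $B$. Name the two sides so that this state has a zero outside $B$. By Lemma 2.3 with $T=\infty$, with probability at least $1-C\zeta$ the blocks then alternate forever and $\sum_k\delta_k<\infty$. On that event, (6) gives $\mathcal E_\infty>0$. Letting $\zeta\to0$ proves a), and also shows that $\delta_k\to0$ almost surely.

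For fixed $k_0$, the probability of each sequence of $k_0$ blocks, and the resulting state, are continuous at $\varepsilon=0$. Couple the two chains so that their first $k_0$ blocks agree with probability tending to one.

Apply Lemma 2.3 from time $k_0$ with $T=\lfloor\tau\beta\rfloor-k_0$. Here $T\varepsilon^2\to0$ and $T\varepsilon\to\tau$. Sum (6), let $\beta\to\infty$, and then let $k_0\to\infty$. This proves b). ∎

In the trapped phase, each step lowers the energy by about $a^2/\beta$, whatever the value of $s$. A projection on one row of the active group achieves the same decrease.

## 3 Random Matrices

The waiting time in Lemma 2.4 may grow rapidly with $m$. This section treats a regime in which it does not. We fix $\beta>0$ and $\eta\in(0,1)$, take $s=\lceil\eta m\rceil$, and let $m\to\infty$ with $\|W-I\|\to0$. Convergence of distributions means weak convergence together with convergence of second moments.

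Let $\mu_0$ be a centered, nondegenerate distribution, and let $c_0\in\mathbb R$. With $v_k=\int y^2d\mu_k$, define
$$w_k(y)=\frac{(y-c_k)^2}{v_k+c_k^2},\qquad \pi_k=1-e^{-\eta w_k},\qquad p_k=\int\pi_k\,d\mu_k,$$
$$c_{k+1}=\frac1{p_k}\int y\,\pi_k\,d\mu_k,\qquad \mu_{k+1}=(1-\pi_k)\mu_k+p_k\,\boldsymbol\delta_{c_{k+1}}, \tag{8}$$
where $\boldsymbol\delta_c$ is the point mass at $c$. Each step removes some mass and deposits it at its own mean. The mean stays zero, and by Jensen's inequality the absolute moments of order at least one do not increase.

**Lemma 3.1 (Limit recursion lemma).** *Suppose the empirical distribution of $r_0$ converges in probability to the law of $y-c_0$, where $y\sim\mu_0$. Then, for each fixed $k$, that of $r_k$ converges in probability to the law of $y-c_k$, where $y\sim\mu_k$. Moreover $\mathcal E(r_k)/m\to v_k$.*

*Proof.* Suppose the claim holds at step $k$. Then $\max_ir_i^2/m\to0$, and uniformly in $i$,
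$$\mathbb P(i\in S)=1-\exp\big(-\eta r_i^2/(v_k+c_k^2)\big)+o(1).$$
The indicators $\mathbf 1_{i\in S}$ are pairwise negatively correlated. Chebyshev's inequality and uniform integrability then give convergence of the selected and unselected parts of the empirical distribution.

By (3), $\gamma\to c_{k+1}-c_k$. Off $S$ we have $r'=r-\gamma\mathbf 1-(W-I)\alpha$, and $\|(W-I)\alpha\|^2=o(m)$. On $S$ we have $r'=0$. This is (8). The limit of $\mathcal E/m$ follows from (4). ∎

**Lemma 3.2 (Quadrature lemma).** *Let $\mu_0$ be symmetric with all moments finite, and let $c_0\ne0$. There is $\eta_0>0$ such that, for $0<\eta\le\eta_0$, the measures $\mu_k$ converge to a nondegenerate two-point distribution. The points $c_{2k}$ converge to one atom and the points $c_{2k+1}$ to the other.*

*Proof.* Normalize $v_0=1$. Let $t_k=\int y^3d\mu_k$, and put
$$P_k(y)=y^2-\frac{t_k}{v_k}y-v_k,\qquad \Phi_k=\int P_k^2\,d\mu_k.$$
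The polynomial $P_k$ is orthogonal to $1$ and $y$ in $L^2(\mu_k)$, so it has the least norm among monic quadratics. Its roots are the two Gauss nodes of $\mu_k$.

Let $g$ be the root nearer to $c_k$ and $g'$ the other root. Put $e_k=|c_k-g|$ and $X_k=\Phi_k+e_k^2$. Since $gg'=-v_k$,
$$\frac{(y-g)^2}{v_k+g^2}+\frac{(y-g')^2}{v_k+g'^2}=1+\frac{y^2}{v_k}. \tag{9}$$

A threshold $v_*>0$ is chosen below, and we work at times when $v_k\ge v_*$. Constants may depend on $v_*$, $\mu_0$ and $c_0$, but not on $\eta$ or $k$.

*Step 1: the points $c_k$ alternate between the nodes.* We have $w_k\le1+y^2/v_k$ and $|\pi_k-\eta w_k|\le\eta^2w_k^2/2$. Hence $p_k=\eta+O(\eta^2)$ and $|c_{k+1}|\le C$. Orthogonality gives
$$\int(y-c_k)^2(y-g')\,d\mu_k=-g'e_k^2,\qquad \int(y-c_k)^2(y-g')^2d\mu_k=\Phi_k+e_k^2(v_k+g'^2). \tag{10}$$
By the second identity and Cauchy–Schwarz, $\int w_k^2|y-g'|\,d\mu_k\le C\sqrt{X_k}$. With the first identity this gives
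$$|c_{k+1}-g'|\le C(e_k^2+\eta\sqrt{X_k}).$$

For $j=0,1$, (8) gives $|\int y^jP_k\,d\mu_{k+1}|\le C\eta(\sqrt{\Phi_k}+|c_{k+1}-g'|)$. The same bound holds for the coefficients of $P_{k+1}-P_k$, and hence for the movement of the roots. Thus $e_{k+1}\le C(e_k^2+\eta\sqrt{X_k})$.

For fixed $k$ and $\eta\to0$, the points $c_k$ follow the map $c\mapsto-2c/(1+c^2)$. Every nonzero orbit of this map tends to the cycle $\{1,-1\}$. So after $k_0=O(\log(1/\eta))$ steps we have $e_k\le C\eta$, and the nearer root alternates. For $k\ge k_0$,
$$|c_{k+1}-g'|+e_{k+1}+(\text{movement of the roots})\le C\eta\sqrt{X_k}. \tag{11}$$
By (9), coefficient by coefficient,
$$w_k+w_{k+1}=1+y^2/v_k+O(\eta). \tag{12}$$
Also $v_k-v_{k+1}=\int\pi_k(y-c_{k+1})^2d\mu_k\le\eta\int w_k(y-g')^2d\mu_k$. So (10) gives
$$v_k^2-v_{k+1}^2\le2\eta\Phi_k+C\eta e_k^2. \tag{13}$$

*Step 2: symmetry persists.* Fix $\tau\ge1$ and consider $k\le\tau/\eta$. Terms $o(1)$ refer to $\eta\to0$ and are uniform in $k$. With $Q_{j,k}=\exp(-\eta\sum_{i=j}^{k-1}w_i)$,
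$$\mu_k=Q_{0,k}\,\mu_0+\sum_{j=1}^kp_{j-1}\,Q_{j,k}(c_j)\,\boldsymbol\delta_{c_j}. \tag{14}$$
By (12) and $\eta k_0\to0$, the quadratic $-\log Q_{j,k}$ equals $\frac\eta2\sum_{i=j}^{k-1}(1+y^2/v_i)$, up to $o(1)$ in each coefficient. In particular $|Q_{j,k}(y)-Q_{j,k}(-y)|\le o(1)|y|$.

The first term of (14) therefore contributes $o(1)$ to $t_k$. Pair consecutive deposits, and use $|c_j+c_{j+1}|=|t_j|/v_j+O(\eta)$ for $j\ge k_0$. This gives
$$|t_k|\le o(1)+C\eta\sum_{j<k}|t_j|.$$
By Gronwall's inequality, $t_k=o(1)$. Hence $c_k^2=v_k+o(1)$ for $k\ge k_0$.

So, apart from mass $o(1)$, the deposit made at time $j$ sits where $y^2=v_j+o(1)$. The first term of (14) has mass at most $e^{-\eta k/2}+o(1)$.

*Step 3: the measure approaches two points before it can collapse.* Put $M=\int y^4d\mu_0$, so that $\Phi_k\le M$. By (13), $v_k\ge1/2$ for $\eta k\le1/(4M)$. Let $3h=1-e^{-1/(8M)}$ and $L=\lfloor h/\eta\rfloor$.

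For $\eta k\ge1/(4M)$, the deposits have total mass at least $3h-o(1)$. Those from the last $L$ steps have mass at most $h$. The older ones sit where $y^2\ge v_{k-L}-o(1)$. Therefore
$$v_k\ge h\,v_{k-L}. \tag{15}$$
It follows that $v_k\ge\frac12h^{1+2\tau/h}$. Define $4v_*$ to be this number. One step changes $v_k$ by $O(\eta)$, so the threshold $v_*$ is not reached by time $k_1=\lfloor\tau/\eta\rfloor$.

Write $v=v_{k_1}$. By (15), the mass present at time $k_1-L$ is multiplied by at most $2e^{-h^2y^2/(4v)}$, and later deposits have $y^2\le2v/h$. Hence $\int y^6d\mu_{k_1}\le C_hv^3$, where $C_h$ depends only on $h$.

All deposits, apart from mass $o(1)$, have $y^2\ge v-o(1)$. So
$$\int|y^2-v|\,d\mu_{k_1}=2\int(v-y^2)_+\,d\mu_{k_1}\le2ve^{-\tau/2}+o(1).$$
Cauchy–Schwarz now gives
$$\Phi_{k_1}\le\int(y^2-v)^2d\mu_{k_1}\le C_h'v^2e^{-\tau/4}+o(1).$$
Choose $\tau$, depending only on $h$, so that $X_{k_1}\le v^2/20$ for small $\eta$. This also fixes $v_*$.

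*Step 4: convergence.* For $k\ge k_1$, use $P_k$ as a trial polynomial at times $k+1$ and $k+2$. By (11), $X_{k+1}\le\Phi_k+C\eta^2X_k$. By (11) and (12),
$$\Phi_{k+2}\le e^{-\eta+C\eta^2}\Phi_k+\eta\big(P_k(c_{k+1})^2+P_k(c_{k+2})^2\big)\le e^{-\eta+C\eta^2}\Phi_k+C\eta^3X_k.$$
Also $e_{k+2}^2\le C\eta^2X_k$. So $X_{k+2}\le(1-\eta/2)X_k$ for small $\eta$.

Summing (13), the total further loss in $v_k^2$ is at most $8X_{k_1}+o(1)\le v^2/2$. Thus $v_k\ge2v_*$ forever, and $X_k\to0$ geometrically. By (11) the roots converge. Since $\Phi_k\to0$, the measures concentrate on the two limiting roots, and the zero mean determines their masses. ∎

For large $m$, a few rows can change sides, so Lemma 2.3 no longer suffices. The next lemma allows the partition to move.

**Lemma 3.3 (Stability lemma).** *Suppose $\|r_0-a\mathbf 1_B\|^2=o(ma^2)$ and $|B|/m\to q\in(0,1)$. Fix $\tau>0$. With probability tending to one, uniformly for $k\le\tau m$, all but $o(m)$ indices of $S_k$ lie in $B$ for even $k$ and in $B^c$ for odd $k$, and*
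$$\log\frac{\mathcal E(r_k)}{\mathcal E(r_0)}=-\frac{k}{\beta q(1-q)m}+o(1).$$

*Proof.* Constants may depend on $\beta$, $\eta$ and $q$. Put $\theta=\|W-I\|$, $q_0=\frac12\min(q,1-q)$ and $\omega=e^{\eta/108}$. For each state, choose $(a,B)$ to minimize
$$N=\sum_{i\in B}(r_i-a)^2+\omega\sum_{i\notin B}r_i^2,$$
and in this proof set $\delta=N/(ma^2)$. Call the state *admissible* if $\delta\le\delta_*$ and $q_0\le|B|/m\le1-q_0$, where $\delta_*$ is a small constant.

*One step.* Consider an admissible state. Scale it so that $a=1$, and write $r=\mathbf 1_B+d$. Minimality gives $\sum_{i\in B}d_i=0$, and $|r_i|\ge1/3$ on $B$. Also $cm\le\|r\|^2\le2m$, and the numbers $K_{ii}$ differ by a factor at most $3$.

Each index of $B$ thus has probability at least $1/(54m)$ per draw. The inclusion probabilities $\pi_i=\mathbb P(i\in S)$ satisfy
$$1-\pi_i\le\omega^{-2},\quad |\pi_i-\bar\pi|\le C(|d_i|+\theta)\quad(i\in B),\qquad \pi_i\le\min(1,Cd_i^2)\quad(i\notin B), \tag{16}$$
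for a number $\bar\pi$ independent of $i$. The middle bound holds because $\pi_i$ is a Lipschitz function of $r_i/\sqrt{K_{ii}}$, with constant $C$.

Until half of $B$ has been drawn, each draw is a new element of $B$ with probability at least $c$. So the event $G=\{|S|\ge cm\}$ fails with probability at most $e^{-cm}$.

Let $e=(r-\mathbf 1)_S$. By (16) and $\sum_Bd_i=0$,
$$\mathbb E\big(\|e\|^2+|S\setminus B|\big)\le Cm\delta,\qquad |\mathbb E\,\mathbf 1^\top e|\le Cm(\delta+\theta\sqrt\delta).$$
Negative correlation, applied separately to the positive and negative entries of $r-\mathbf 1$, gives $\operatorname{Var}(\mathbf 1^\top e)\le Cm\delta$. On $G$, (3) gives
$$|\gamma-1|\le\frac Cm\big(|\mathbf 1^\top e|+\theta\sqrt m\|e\|+1\big),\qquad \|\alpha\|\le C\big(\|e\|+m^{-1/2}\big). \tag{17}$$

Put $\tilde B=B^c\setminus S$. The new state is
$$r'=-\mathbf 1_{\tilde B}+(d+f)\mathbf 1_{S^c},\qquad f=(1-\gamma)\mathbf 1-(W-I)\alpha,$$
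where the product is entrywise. The preceding bounds give
$$\mathbb E\big[\|f\|^2/m;\,G\big]\le C\delta(\delta+\theta^2+m^{-1})+Cm^{-2}.$$

Let $m\tilde\delta$ be the cost $N$ of the trial pair $(-1,\tilde B)$ for $r'$. If $f$ were zero, (16) would bound its expectation by
$$\sum_{i\notin B}d_i^2+\omega\cdot\omega^{-2}\sum_{i\in B}d_i^2=N/\omega.$$
Young's inequality therefore gives, for small $\delta_*$ and large $m$,
$$\mathbb E[\tilde\delta;\,G]\le(1-c)\delta+Cm^{-2}. \tag{18}$$

Put $\Delta=\tilde\delta+(\|e\|^2+|S\setminus B|)/m$. Then $\mathbb E[\Delta;G]\le C(\delta+m^{-2})$. Call the step *regular* if the state is admissible, $G$ holds, and $\Delta\le\delta_*$.

After a regular step, the minimizing pair $(a',B')$ satisfies $\|a'\mathbf 1_{B'}+\mathbf 1_{\tilde B}\|^2\le4m\tilde\delta$, and $|\tilde B|\ge q_0m/2$. Expanding this norm gives
$$|a'+1|\le C\sqrt{\tilde\delta},\qquad |B'\triangle B^c|\le Cm\Delta,\qquad \delta'\le(1+C\sqrt{\delta_*})\,\tilde\delta. \tag{19}$$

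*Many steps.* Let $\Omega_k$ be the event that all steps before $k$ are regular. For small $\delta_*$, (18) and (19) give
$$\mathbb E[\delta_{k+1}\mathbf 1_{\Omega_{k+1}}]\le(1-c/2)\,\mathbb E[\delta_k\mathbf 1_{\Omega_k}]+Cm^{-2}.$$
Since $\delta_0=o(1)$, we get $\sum_{k\le\tau m}\mathbb E[\delta_k\mathbf 1_{\Omega_k}]=o(1)$.

Sum $\Delta_k$ over those $k\le\tau m$ for which $\Omega_k$ holds, the state is admissible, and $G$ holds. This sum is $o(1)$ in probability. By (19), with probability tending to one every step is regular, and the partition moves by $o(m)$ indices in total.

On that event, $\mathcal E(r_k)=ma_k^2(q(1-q)+o(1))$. By (17), $\gamma_k^2=a_k^2(1+o(1))$ and $\|\alpha_k\|^2\le Cma_k^2(\Delta_k+m^{-2})$. Substituting in (4) and summing over $k$ proves the claim. ∎

We now state the main theorem for the full double block algorithm.

**Theorem 3.4 (RGDBEK on random matrices).** *Let $A\in\mathbb R^{m\times n}$ have independent entries from a fixed subgaussian distribution with a density, mean $\bar a\ne0$ and variance $\sigma^2$. Put $\beta=\bar a^2/\sigma^2$ and $x^\star=A^\dagger b$. Let $m\to\infty$ and $m/n\to0$.*

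*Suppose the empirical distribution of the entries of $b$, which may depend on $A$, converges in probability to a distribution $\nu$. Assume one of the following.*

*(i) $\nu$ is nondegenerate, has all moments finite, is symmetric about a nonzero mean, and $0<\eta\le\eta_0(\nu)$.*

*(ii) $\nu$ is a two-point distribution with one atom at $0$, and $\eta\in(0,1)$ is arbitrary.*

*Then there are $\rho\in(0,1]$ and $q\in(0,1)$, depending only on $\nu$ and $\eta$, such that the following hold.*

*a) For every $\tau>0$, Algorithm 1 satisfies*
$$\frac{\|x_{\lfloor\tau m\rfloor}-x^\star\|^2}{\|x^\star\|^2}\ \longrightarrow\ \rho\,\exp\Big(-\frac{\tau}{\beta q(1-q)}\Big)\quad\text{in probability}.$$

*b) If all draws are uniform instead, then on an event of probability tending to one, the expectation over the row draws satisfies $\mathbb E\|x_k-x^\star\|^2\le(e^{-\eta}+o(1))^k\|x^\star\|^2$ for all $k$.*

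*Proof.* Let $Z=A-\bar a\mathbf 1\mathbf 1^\top$. We use the standard fact that all singular values of $Z$ equal $\sigma\sqrt n+O(\sqrt m)$ with probability tending to one [15, Theorem 4.6.1].

We first show that $z_1=0$. Each column weight is at most $\|b\|^2=O(m)$. Moreover,
$$\|A^\top b-\bar a(\mathbf 1^\top b)\mathbf 1\|\le\|Z\|\|b\|=O(\sqrt{mn}),\qquad |\mathbf 1^\top b|\ge cm.$$
So all but $o(n)$ columns have $|A_{(j)}^\top b|\ge cm$. At least three quarters of the columns have $\|A_{(j)}\|^2\le Cm$.

Hence every column has probability at most $C/n$ per draw. Since $m=o(n)$, the first block contains at least $m$ distinct columns with probability tending to one. Any $m$ columns are almost surely independent, so $z_1=0$. The same holds for uniform draws.

The row steps now follow (2) with $K=AA^\top$ and $r_0=b$. With $u=A\mathbf 1/(n\bar a)$,
$$\frac{AA^\top}{n\sigma^2}=\frac{Z(I-\mathbf 1\mathbf 1^\top/n)Z^\top}{n\sigma^2}+\beta uu^\top.$$
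The first term tends to $I$ in norm, because $\|Z\mathbf 1\|^2/n=O(m)$ in probability. Subgaussian tails give $\max_i|u_i-1|\to0$. After dividing row $i$ by $u_i$, we are in the setting of this section, and the limiting distribution of $r_0$ is still $\nu$.

Part b) follows from Lemma 2.2, since $\mathbb E|S|/m\to1-e^{-\eta}$. In case (ii), part a) is Lemma 3.3 with $\rho=1$.

In case (i), let $\mu_0$ be the centered version of $\nu$, and let $-c_0$ be the mean of $\nu$. By Lemmas 3.1 and 3.2, there are even integers $k_m\to\infty$, growing slowly, such that the empirical distribution of $r_{k_m}$ tends to a two-point distribution with one atom at $0$. Also $\mathcal E(r_{k_m})/\mathcal E(r_0)\to\rho=\lim_kv_k/v_0>0$. Apply Lemma 3.3 from time $k_m$. ∎

Here the squared condition number of $A$ is asymptotic to $\beta m$. For a fixed relative squared error $\epsilon<\rho$, RGDBEK needs
$$(1+o(1))\,\beta q(1-q)\,m\log(\rho/\epsilon)$$
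iterations. With uniform blocks, about $\eta^{-1}\log(1/\epsilon)$ iterations bring the expected relative squared error down to $\epsilon$.

## 4 Applications

### 4.1 Equality constraints imposed by weighting

Let $A_0$ be a tall matrix of full column rank. Impose $u^\top x=0$ on the problem $\min\|A_0x-b_0\|$ by appending the equation $\sqrt\beta\,u^\top x=0$. The column step has $K=A_0^\top A_0+\beta uu^\top$ and $r_0=A_0^\top b_0$.

Suppose $u$ has no zero entry and $2\le\lceil\eta n\rceil<n$. For almost every $(A_0,b_0)$, Theorem 2.5 shows that the error of the sequence $z_k$ eventually decays on a time scale proportional to $\beta$. By Lemma 2.2, uniform blocks have a rate that does not deteriorate with $\beta$.

### 4.2 Standard test problems

Let $A$ have entries uniform on $[0,1]$, so that $\beta=3$, and let $m/n\to0$. Theorem 3.4 covers the following right-hand sides.

- For small $\eta$, it covers $b$ with independent entries uniform on $[0,1]$.
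- For small $\eta$, it covers $b=Ax$, where $x$ is a deterministic unit vector with $\|x\|_\infty\to0$ and $\mathbf 1^\top x$ tends to a nonzero limit. Here $\nu$ is Gaussian, by the central limit theorem.
- For every $\eta\in(0,1)$, it covers a vector of $0/1$ labels whose proportion of ones has a limit in $(0,1)$.

### 4.3 A remedy

Enlarging a block never reduces the energy decrease in (2). So if half of the draws are uniform, Lemma 2.2 holds with $S$ replaced by that half. In the setting of Theorem 3.4, the expected squared error then contracts by at least the factor $e^{-\eta/2}+o(1)$ per iteration.

## 5 Conclusions

We have shown that residual sampling can create a seesaw. With one sufficiently dominant singular value, it does so for almost every system of fixed size. On very fat random matrices with nonzero mean, under the assumptions of Theorem 3.4, it makes RGDBEK slower than uniform sampling by a factor of order $m$. The mechanism is that a projection zeroes the residual of every row resembling those just used. This excludes them from the next draw and reinforces the division into two groups.

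The results have limits. Theorem 2.5 keeps the dimension fixed. Theorem 3.4 needs $m/n\to0$ and, in case (i), a sampling fraction below a threshold that we have not computed. Neither theorem applies to the centered random matrices in the sequential experiments of [1], which have no dominant singular value. No numerical experiments are reported here.

Open problems include larger sampling fractions, fixed aspect ratios, several dominant singular values, and sampling without replacement.
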